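# Unlabeled Efficient Decisions Determine the Objectives: Identifiability and Recovery in Inverse Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverse multiobjective optimization seeks the criteria shared by a population from its decisions, without observing anyone's weights on those criteria. The known recovery guarantees for this model assume identifiability and exact data. We prove identifiability for $p$ strongly convex polynomial objectives of degree $d$ in $n>p$ variables. For almost every such problem, finitely many interior decisions, drawn from an arbitrarily narrow range of preferences, determine the linear span of the objectives. Each of these decisions then determines its author's weighted objective up to scale. The only exceptional case is that of two quadratic objectives, where we describe the ambiguity exactly. When all preferences occur and each objective has an interior minimizer, the individual objectives are determined as well. They can be estimated consistently under Gaussian noise of unknown covariance, as can the preference distribution wherever distinct weights give distinct decisions. Finally, for fixed $p$ and $d$, we recover the span by linear algebra of polynomial size, exactly without noise and at the rate $N^{-1/2}$ under isotropic Gaussian noise.

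**Key words:** inverse optimization; identifiability; efficient set; preference distribution; determinantal variety

## 1. Introduction

A firm sees what its customers choose, but rarely why. Suppose the customers care about the same criteria $f_1,\dots,f_p$, and customer $i$ minimizes $w_i^Tf$ for a private weight $w_i$. Dong and Zeng (2018) proposed to learn both the criteria and the distribution of weights from the decisions alone. Their theorems on recovering these objects (Theorems 5 and 6 of that paper) assume noiseless data and an identifiable problem. They also give an example in which identifiability fails. This leaves open how much the decisions actually reveal.

Two kinds of information are necessarily lost. Consider
$$f_1(x)=\sum_{k=1}^3x_k^2,\qquad f_2(x)=\sum_{k=1}^3k(x_k-1)^2 .$$
The weight $(1-t,t)$ leads to the decision $x_k=kt/(1-t+kt)$. If we replace $f_1$ by $f_1-\varepsilon f_2$ for a small $\varepsilon>0$, these decisions remain efficient, with different weights. We call such a linear change of objectives *mixing*. The decisions also survive if we multiply the $k$th term of both objectives by any $a_k>0$. This *rescaling* is possible because the variables separate.

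Since every observation comes with its own free weight, one might expect many more ambiguities. We show that, under one algebraic condition which holds for almost all polynomial problems, there are no others. Moreover, a typical problem admits no nontrivial rescaling unless it consists of two quadratics.

### 1.1. Literature Review

One group of studies treats part of the model as known. Keshavarz et al. (2011) and Aswani et al. (2018) learn a single objective from responses to observed signals. Chan et al. (2014) learn the weights of known criteria. Gebken and Peitz (2021) learn the criteria by a singular value decomposition, but require the weight of every observation. Chiappori and Ekeland (2009) identify the preferences behind efficient group behavior from variation in prices.

A second group observes only the efficient points. Sheftel et al. (2013) study how the objectives shape the efficient set in biological models. Dong and Zeng (2018, 2020, 2021) fit objectives by minimizing the distance from the data to the efficient set. They obtain guarantees on prediction risk and solve nonconvex programs. To our knowledge, no earlier work proves that unlabeled decisions identify general quadratic or polynomial objectives.

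Our tools come from a third group. Faenzi and Fania (2014) show that a general matrix of forms of equal degree is determined, up to row and column operations, by the scheme of its maximal minors, provided that scheme has dimension and codimension at least two. For curves they obtain finiteness. We borrow their use of the canonical class in Proposition 2 and their Koszul computation of normal sections in Lemma 4. Their theorem does not apply here. A Jacobian is not a general matrix, a rival problem need only agree with the truth at finitely many real points, and row operations change the objectives. Araujo and Corrêa (2014) recover foliations from their singular schemes by a principle close to our Lemma 1(c). The link between separability and the algebra $\mathcal A(f)$ below goes back to Harrison (1975).

### 1.2. Contributions

*(i) A classification of the problems that explain the data.* Theorem 1 shows that mixing and rescaling are the only ambiguities. Corollary 1 deduces generic identifiability up to mixing exactly when $(p,d)\ne(2,2)$. Theorem 2 identifies the individual objectives.

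*(ii) Consistent recovery under noise.* Theorem 3 recovers the objectives, the noise covariance and the preferences, without assuming identifiability.

*(iii) An algorithm without integer variables or local search.* Theorem 4 recovers the span of the objectives at the parametric rate. The preference distribution and the noise level are unknown, and constraints may bind for most of the population.

### 1.3. Organization

Section 2 sets up the model. Section 3 proves identifiability, Section 4 proves consistency, and Section 5 gives the algorithm. Section 6 concludes. The lemmas are proved in the Appendix.

### 1.4. Notation

Throughout, $2\le p<n$, $d\ge2$ and $r=d-1$. We write $[n]=\{1,\dots,n\}$, $e_l$ for a coordinate vector, and $\mathscr W_p$ for the unit simplex in $\mathbb R^p$. The space of real polynomials on $\mathbb R^n$ of degree at most $k$ is $R_k$, and $\mathcal P\subset R_d$ consists of those without constant term. Varieties are complex, and "dense" refers to the Zariski topology. "Almost every" refers to Lebesgue measure.

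## 2. The Model and Its Stationary Decisions

### 2.1. Decision Making Problem with Polynomial Objectives

For $f=(f_1,\dots,f_p)^T\in\mathcal P^p$, consider
$$\min\ \{f_1(x),\dots,f_p(x)\}\quad\text{s.t.}\quad x\in X=\{x\in\mathbb R^n: g_j(x)\le0,\ j\in[q]\}.\tag{DMP}$$
The $g_j$ are known nonconstant convex polynomials, and $X$ is compact with nonempty interior. Let $\Theta_p\subset\mathcal P^p$ be the nonempty open set of tuples whose Hessians are all positive definite on $X$.

For $f\in\Theta_p$ and $w\in\mathscr W_p$, the function $w^Tf$ has a unique minimizer $S(w,f)$ on $X$, which is continuous in $(w,f)$. The efficient set is $X_E(f)=S(\mathscr W_p,f)$ (Miettinen 1999, Section 3.1). Put $J=[\nabla f_1,\dots,\nabla f_p]$. For $x\in\operatorname{int}X$,
$$x=S(w,f)\iff J(x)w=0.\tag{1}$$

**Assumption 1.** The true tuple $f$ lies in $\Theta_p$, and the relatively open set $\Omega=\{w\in\mathscr W_p:S(w,f)\in\operatorname{int}X\}$ is nonempty.

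This assumption is in force throughout. We write $S(w)=S(w,f)$ and $\mathcal F=\operatorname{span}\{f_1,\dots,f_p\}$.

**Definition 1 (Splitting).** A *splitting* of $f$ is a family of linear projections $P_k$ of $\mathbb R^n$ such that $\sum_kP_k$ is the identity, $P_jP_k=0$ for $j\ne k$, and $f=\sum_kf\circ P_k$.

Let $\mathcal A(f)$ be the space of $n\times n$ matrices $A$ such that $A\nabla^2f_l(x)$ is symmetric for all $l$ and $x$. For a splitting, $\nabla(f_l\circ P_k)=P_k^T\nabla f_l$, so $P_k^T\in\mathcal A(f)$.

### 2.2. The Variety of Stationary Decisions

Homogenize the entries of $J$ to degree $r$ in $R=\mathbb C[x_0,\dots,x_n]$. Let $I$ be the ideal of $p\times p$ minors of $J$, and set
$$Z=\{x\in\mathbb P^n:\operatorname{rank}J(x)<p\},\qquad \Gamma=\{(x,w)\in\mathbb P^n\times\mathbb P^{p-1}:J(x)w=0\}.$$
Let $V\subset R_{pr}$ be the real span of the minors. Let $L_k$ be the $R$-module of forms of degree $k$ in $w$ with coefficients in $R$, taken modulo the ideal generated by the entries of $J(x)w$.

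We use the following classical facts, valid for any $n\times p$ matrix of forms of degree $r\ge1$. For (a) and (b), which rest on the Eagon–Northcott and Buchsbaum–Rim complexes, see Bruns and Vetter (1988, Section 2) and Eisenbud (1995, Appendix A2.6). For (c), see Fulton (1998, Example 12.3.1).

**Proposition 1.**

(a) *$Z$ is nonempty, and each of its components has dimension at least $p-1$.*

(b) *Suppose $\dim Z=p-1$. Then $R/I$ and $L_1$ are Cohen–Macaulay with support $Z$, and $IL_1=0$. The minors are linearly independent. Their relations are generated by the $p\binom n{p+1}$ linearly independent Laplace relations, obtained by taking $p+1$ rows of $J$ and repeating a column. Up to a shift of grading,*
$$\operatorname{Ext}^{n-p+1}_R(R/I,R)\cong L_{n-p}.\tag{2}$$

(c) *A linear section of an irreducible projective variety of degree $\nu$ has at most $\nu$ irreducible components.*

Over the set $Z^\circ$ where $\operatorname{rank}J=p-1$, the projection $\Gamma\to Z$ is an isomorphism of schemes. Indeed, Cramer's rule solves $p-1$ of the equations for $w$, and the remaining equations become the bordering minors, which generate $I$ locally.

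**Definition 2 (Irreducibility).** The tuple $f$ is *irreducible* if $\Gamma$ is irreducible.

**Lemma 1.** *Let $f$ be irreducible.*

(a) *$I$ is prime, $\dim\Gamma=\dim Z=p-1$, and $Z^\circ$ is dense in $Z$. The degree of $Z$ is $\nu=\binom n{p-1}r^{n-p+1}$.*

(b) *For every proper closed subset $Y$ of $Z^N$, almost every $(w_1,\dots,w_N)\in\Omega^N$ satisfies $(S(w_1),\dots,S(w_N))\notin Y$.*

(c) *If $h\in R_{pr}$ vanishes at $S(w)$ for a set of $w\in\Omega$ of positive measure, then $h\in V$. If also $\deg h<pr$, then $h=0$.*

(d) *If $u\in R_r^n$ satisfies $u\wedge\nabla f_1\wedge\dots\wedge\nabla f_p=0$, then $u=Jb$ for a constant vector $b$.*

**Lemma 2.** *Every $f$ outside a proper algebraic subset of $\mathcal P^p$ has the following properties.*

(a) *$\Gamma$ is smooth and irreducible. Its subset $\Gamma_2$ on which $\operatorname{rank}J\le p-2$ is empty or has codimension at least three, and contains no point $(x,e_l)$.*

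(b) *If $(p,d)\neq(2,2)$, then $\mathcal A(f)$ consists of the scalar matrices.*

(c) *If $d\ge3$, every closed $p$-form with coefficients in $V$ is a constant multiple of $\omega=\mathrm df_1\wedge\dots\wedge\mathrm df_p$.*

We call $f$ *generic* if it has these properties. Thus almost every $f\in\Theta_p$ is generic.

## 3. Identifiability Analysis

### 3.1. Rigidity of the Jacobian

A tilde marks the objects attached to a rival tuple $\tilde f$. No genericity is ever required of the rival. Let $\tilde\Gamma_*$ be the set of $(x,w)\in\tilde\Gamma$ with $x\in\mathbb C^n$ and $\nabla^2(w^T\tilde f)(x)$ invertible. Let $Y(\tilde f)$ be the set of points of $Z$ that lie in the projection of $\tilde\Gamma_*$.

**Proposition 2.** *Let $f$ be irreducible and $\tilde f\in\mathcal P^p$. If $Y(\tilde f)$ is dense in $Z$, then $\tilde J=AJB$ for constant real invertible matrices $A$ and $B$.*

*Proof.* We show in turn that the rival has the same ideal, the same weights and the same equations.

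*Step 1: $\tilde I=I$.* The set $\tilde\Gamma_*$ is open in $\tilde\Gamma$. By the implicit function theorem, it is smooth of dimension $p-1$, and $w$ is a local coordinate on it. Since $Y(\tilde f)$ is dense, some irreducible component $G$ of $\tilde\Gamma_*$ projects onto a dense subset of $Z$. By smoothness, $G$ is open in $\tilde\Gamma$.

Over a dense open set $Z_1\subset Z^\circ$, the fibers of $G$ are finite and nonempty. They are open in the fibers of $\tilde\Gamma$, which are projective spaces. Hence the whole fiber of $\tilde\Gamma$ over $x\in Z_1$ is one point $(x,\tilde w(x))\in G$, and $\operatorname{rank}\tilde J(x)=p-1$.

A general linear space $\Lambda\subset\mathbb P^n$ of codimension $p-1$ meets $Z$ in $\nu$ distinct points, all in $Z_1$. These give $\nu$ isolated points of
$$\tilde\Gamma\cap(\Lambda\times\mathbb P^{p-1}).$$
Embed $\Lambda\times\mathbb P^{p-1}$ by the forms of bidegree $(r,1)$. Its degree is $\binom n{p-1}r^{n-p+1}=\nu$, and the displayed set is a linear section. By Proposition 1(c), that set has no further points. Thus $\tilde Z\cap\Lambda=Z\cap\Lambda$.

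By Proposition 1(a), any component of $\tilde Z$ other than $Z$ would meet a general $\Lambda$ outside $Z$. Therefore $\tilde Z=Z$ as sets. The scheme $\tilde Z$ is reduced along $Z_1$, where it is isomorphic to an open part of $G$. Since $R/\tilde I$ is Cohen–Macaulay, it has no embedded primes. Hence $\tilde I=I$.

*Step 2: the weights agree up to a linear map.* Put $m=n-p\ge1$. By (2), the graded modules $L_m$ and $\tilde L_m$ are isomorphic. The lowest graded piece of each is the space $\mathbb C[w]_m$ of forms of degree $m$. The isomorphism therefore restricts to an invertible linear map $T$ of $\mathbb C[w]_m$.

For $x\in Z_1$, let $w(x)\in\mathbb P^{p-1}$ be the kernel of $J(x)$. Evaluating $L_m$ at $x$ gives $\mathbb C[w]_m$ modulo the forms that vanish at $w(x)$, and likewise for $\tilde L_m$. Thus $T$ carries the forms vanishing at $w(x)$ onto those vanishing at $\tilde w(x)$.

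Let $v$ be the Veronese embedding, which sends a point to evaluation at that point. We have shown that $T^*v(\tilde w(x))=v(w(x))$. The points $\tilde w(x)$ are dense in $\mathbb P^{p-1}$, because $w$ is a local coordinate on $G$. So $T^*$ maps the Veronese variety into itself, and hence onto itself. It induces an automorphism of $\mathbb P^{p-1}$, which is linear. Consequently,
$$w(x)=B\tilde w(x)\qquad(x\in Z_1)$$
for an invertible $B$. Real points are dense in $Z$ by Lemma 1(b), and both kernels are real at them. Hence $B$ is proportional to its complex conjugate and can be taken real.

*Step 3: the equations agree.* The entries of $\tilde J(x)B^{-1}w$ vanish on $\Gamma$, so they are torsion elements of the $R/I$-module $L_1$. By Proposition 1(b), the only associated prime of $L_1$ is $I$, so these elements are zero. They have degree $r$ in $x$, and are therefore constant combinations of the entries of $J(x)w$. That is, $\tilde JB^{-1}=AJ$. Taking real parts, we may assume $A$ is real. Differentiation gives
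$$\nabla^2(w^T\tilde f)=A\,\nabla^2\big((Bw)^Tf\big)\qquad\text{for all }w.\tag{3}$$
The left side is invertible at a point of $G$, so $A$ is invertible. ∎

### 3.2. All Problems That Explain a Finite Sample

**Theorem 1 (Classification).** *Let $f$ be irreducible and $N>p\dim\mathcal P$. For almost every $(w_1,\dots,w_N)\in\Omega^N$, the decisions $x_i=S(w_i)$ have the following property. If $\tilde p\le p$ and $\tilde f\in\Theta_{\tilde p}$ makes every $x_i$ efficient, then $\tilde p=p$ and*
$$\tilde f=B^T\sum_ka_k\,f\circ P_k\tag{4}$$
*for an invertible matrix $B$, a splitting $(P_k)$ of $f$, and numbers $a_k>0$. The weight $\tilde w_i$ that produces $x_i$ under $\tilde f$ is a positive multiple of $B^{-1}w_i$.*

*Conversely, every $\tilde f\in\Theta_p$ of the form (4) with all $B^{-1}w_i\ge0$ makes every $x_i$ efficient.*

*Proof.* First, we pass from the sample to $Z$. Put $D=p\dim\mathcal P$, and allow $\tilde f$ to have complex coefficients. Consider the tuples $(\tilde f,x_1,\dots,x_N)$ with $\dim Y(\tilde f)\le p-2$ and all $x_i\in Y(\tilde f)$. They form a constructible set of dimension at most
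$$D+N(p-2)<N(p-1).$$
Its projection lies in a proper closed subset of $Z^N$. By Lemma 1(b), almost every sample avoids this subset and has all $x_i\in Z^\circ$. Fix such a sample.

Let $\tilde f$ make the sample efficient. If $\tilde p<p$, repeat an objective until there are $p$. By (1), every $x_i$ lies in $Y(\tilde f)$, so $Y(\tilde f)$ is dense. Proposition 2 gives $\tilde J=AJB$. In particular, $\tilde J$ has rank $p$ somewhere, so no objective was repeated.

Second, we determine signs. Since $\ker J(x_i)=\mathbb Rw_i$, we have $B\tilde w_i=c_iw_i$ with $c_i\ne0$. By (3),
$$c_iA=\nabla^2(\tilde w_i^T\tilde f)(x_i)\,\big[\nabla^2(w_i^Tf)(x_i)\big]^{-1}.\tag{5}$$
A product of two positive definite matrices is diagonalizable over $\mathbb R$ with positive eigenvalues. After replacing $(A,B)$ by $(-A,-B)$ if necessary, $A$ has this property and all $c_i>0$.

Finally, let $a_k$ be the distinct eigenvalues of $A^T$, and let $P_k$ be its spectral projections. By (3), $A\in\mathcal A(f)$. For $u$ in the range of $P_j$ and $u'$ in the range of $P_k$,
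$$a_j\,u^T\nabla^2f_l\,u'=u^TA\nabla^2f_l\,u'=u^T\nabla^2f_l\,A^Tu'=a_k\,u^T\nabla^2f_l\,u'.$$
Thus mixed derivatives between different eigenspaces vanish identically. Since $f(0)=0$, the family $(P_k)$ is a splitting. The gradient matrix of $\sum_ka_kf\circ P_k$ is $\sum_ka_kP_k^TJ=AJ$, which proves (4).

Conversely, (4) gives $\tilde J(x_i)B^{-1}w_i=AJ(x_i)w_i=0$, and (1) applies. ∎

**Corollary 1 (Generic identifiability).** *Let $f$ be generic, and take a sample as in Theorem 1.*

(a) *If $(p,d)\ne(2,2)$, every rival that makes the sample efficient spans $\mathcal F$. Moreover, $\tilde w_i^T\tilde f$ is a positive multiple of $w_i^Tf$ for every $i$.*

(b) *If $p=d=2$, the weights are still determined up to a common linear map, but the rivals realize an $(n-1)$-parameter family of distinct spans.*

*Proof.* Part (a) follows from Theorem 1, since Lemma 2(b) leaves only the trivial splitting.

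For (b), two positive definite quadratic forms can be diagonalized simultaneously. This splits $f$ along $n$ lines, and every $a\in\mathbb R^n_{++}$ gives a rival through (4) with $B$ the identity. If $a$ and $a'$ give the same span, then $AJ=A'JB'$ for some matrix $B'$. This matrix fixes the dense set of points $w(x)$, so it is scalar. The columns of $J(x)$ span $\mathbb R^n$ as $x$ varies, so $a$ and $a'$ are proportional. ∎

**Remark 1.** (i) By part (a), one interior decision per person reveals that person's objective function, up to scale, once enough other people have been observed.

(ii) A degree bound is necessary. Adding a small multiple of $h^2$, with $h\in V$, to an objective changes no gradient on $Z$.

(iii) The conclusion fails for $p>n$. Near a positive weight in $\Omega$ where $J$ has rank $n$, the map $S$ is a submersion. Every $\tilde f$ close to $f$ then makes a fixed ball of decisions efficient.

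(iv) If $X$ is a polytope, the results also apply to any face of dimension greater than $p$, with the objectives restricted to that face. This covers equality constraints.

### 3.3. Identifiability of the Individual Objectives

Mixing cannot be detected from a narrow range of preferences. It can be detected when the extreme preferences are visible.

**Theorem 2.** *Let $f$ be generic with $(p,d)\ne(2,2)$, and suppose $e_1,\dots,e_p\in\Omega$. If $\tilde f\in\Theta_p$ and $X_E(\tilde f)=X_E(f)$, then $\tilde f$ is obtained from $f$ by permuting the objectives and multiplying them by positive constants.*

*Proof.* By Theorem 1 and Lemma 2(b), $\tilde f=B^Tf$ with $B$ invertible. Put $K=B\mathbb R^p_+$.

Fix $l$. By Lemma 2(a), $J(S(e_l))$ has rank $p-1$. For $w\in\mathbb R^p$ near $e_l$, the implicit function theorem gives $x(w)\in\operatorname{int}X$ with $\ker J(x(w))=\mathbb Rw$ and $\nabla^2(w^Tf)(x(w))\succ0$.

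By (1), $x(w)\in X_E(f)$ exactly when $w\ge0$. Likewise, $x(w)\in X_E(\tilde f)$ exactly when $w$ or $-w$ lies in $K$. The second case is impossible, since it would make $-w^Tf$ convex on $X$. Hence $K$ and $\mathbb R^p_+$ coincide near every $e_l$.

In particular, $\mathbb R^p_+\subset K$. Suppose $u\in K$ has $u_j<0$, and choose $l\ne j$. Then $e_l+tu\in K\setminus\mathbb R^p_+$ for all $t>0$, a contradiction. So $K=\mathbb R^p_+$, and $B$ permutes the extreme rays of this cone. ∎

## 4. Estimation Consistency with Noisy Observations

We now observe independent copies $y_1,\dots,y_N$ of
$$y=S(w,f)+\epsilon,\qquad w\sim\mu,\quad\epsilon\sim\mathcal N(0,\Sigma),\tag{6}$$
where $w$ and $\epsilon$ are independent. Denote the law of $y$ by $Q(f,\mu,\Sigma)$.

Fix the units of the objectives by requiring $\operatorname{tr}\nabla^2f_l(\bar x)=1$ at a chosen $\bar x\in X$. Let the parameter set be the product of a compact set of such tuples in $\Theta_p$, the probability measures on $\mathscr W_p$ that dominate a fixed positive multiple of Lebesgue measure, and a compact set of covariance matrices. This set is compact when measures carry the weak topology.

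Following the minimum distance method of Wolfowitz (1957), let $(\hat f,\hat\mu,\hat\Sigma)$ minimize the bounded Lipschitz distance between $Q$ and the empirical law. Let $\Omega_1$ be the set of weights that produce a decision produced by no other weight. By Lemma 1, it contains almost all of $\Omega$ when $f$ is generic.

**Theorem 3 (Consistency).** *Suppose $f$ satisfies the conditions of Theorem 2 and $(f,\mu,\Sigma)$ lies in the parameter set. Almost surely, after relabeling the objectives, $\hat f\to f$ and $\hat\Sigma\to\Sigma$, and every weak limit point of $\hat\mu$ agrees with $\mu$ on $\Omega_1$. If $\mu(\Omega_1)=1$, then $\hat\mu\to\mu$ weakly.*

*Proof.* The map $Q$ is continuous, so a minimizer exists. The empirical law converges almost surely to $Q(f,\mu,\Sigma)$. Hence every limit point $(\tilde f,\tilde\mu,\tilde\Sigma)$ of the estimators gives this same law.

Since $X$ is bounded,
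$$\log\mathbb E\,e^{t^Ty}=\tfrac12t^T\Sigma t+O(\|t\|),$$
so $\tilde\Sigma=\Sigma$. Dividing the characteristic functions by the Gaussian factor shows that the noiseless decisions have the same law. Both weight distributions have full support, so $X_E(\tilde f)=X_E(f)$. Theorem 2 and the normalization give $\tilde f=f$ after relabeling.

For compact $E\subset\Omega_1$ we have $E=S^{-1}(S(E))$, and therefore $\tilde\mu(E)=\mu(E)$. The set $\Omega_1$ is Borel because its complement is $\sigma$-compact. Inner regularity gives agreement on $\Omega_1$, and compactness of the parameter set completes the proof. ∎

No method can distinguish weights that produce the same decision. This is the boundary effect observed numerically by Dong and Zeng (2018).

## 5. A Solution Approach through Linear Algebra

In this section $f$ is generic and $(p,d)\ne(2,2)$. The data follow (6), where the covariance is $\sigma^2$ times the identity and $\sigma\ge0$ is unknown. We require only that $\mu$ has a density and $\mu(\Omega)>0$. We first estimate $V$ and then compute $\mathcal F$ from $V$.

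### 5.1. Learning the Equations of the Efficient Set

We adapt adjusted least squares (Kukush et al. 2004, Usevich and Markovsky 2016), removing the noise with the complex simulation of Novick and Stefanski (2002).

The polynomial $\rho=\prod_jg_j$ vanishes on the boundary of $X$. It has no zero in the interior, since a nonconstant convex polynomial has no local maximum. Multiplying by $\rho^2$ therefore discards the boundary decisions, although we cannot tell which observations they are.

Let $b(x)$ be the vector of monomials of degree at most $pr$, and let $\Psi=\rho^2bb^T$. Draw independent standard Gaussian vectors $\xi_i$, and set
$$\hat M(s)=\frac1N\sum_{i\in[N]}\operatorname{Re}\Psi\big(y_i+\sqrt{-s}\,\xi_i\big),\qquad s\ge0.$$
This matrix is polynomial in $s$. Let $\hat s$ be the least $s\ge0$ at which it is singular, or $0$ if there is none. Let $\hat V\subset R_{pr}$ be spanned by the eigenvectors for the $\binom np$ smallest eigenvalues of $\hat M(\hat s)$. The distance between two subspaces is the norm of the difference of their orthogonal projections.

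**Lemma 3.** *We have $\operatorname{dist}(\hat V,V)=O_P(N^{-1/2})$. If $\sigma=0$, then almost surely $\hat V=V$ once $\dim R_{pr}$ of the decisions are interior.*

### 5.2. Learning Objectives of Degree at Least Three

The space $V$ does not tell us which of its elements is which minor. For $d\ge3$, closedness of $\omega$ supplies this information.

**Proposition 3.** *Let $d\ge3$. Up to scale, there is exactly one nonzero closed $p$-form $\eta$ with coefficients in $V$, and*
$$\mathcal F=\{\psi\in\mathcal P:\mathrm d\psi\wedge\eta=0\}.$$

*Proof.* By Lemma 2(c), $\eta$ is a multiple of $\omega$. By Lemma 1(d), $\mathrm d\psi\wedge\omega=0$ exactly when $\nabla\psi$ is a constant combination of the $\nabla f_l$. ∎

### 5.3. Learning Quadratic Objectives

For $d=2$ and $p\ge3$, we instead use the first-order changes of the minors. Starting from $V$, compute four spaces in turn. Each is defined by linear equations.

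1. $\mathcal R$ consists of the tensors $\sum_k\ell_k\otimes h_k\in R_1\otimes V$ with $\sum_k\ell_kh_k=0$.
2. $\mathcal C$ consists of the linear maps $\delta:V\to R_{p-1}$ with $\sum_k\ell_k\,\delta(h_k)\in V$ for every element of $\mathcal R$.
3. $\mathcal B$ consists of the affine maps $\varphi:\mathbb R^n\to\mathcal C$ for which some constant $c$ satisfies $[\varphi(x)h](x)=c\,h(x)$ for all $h\in V$ and all $x$.
4. $\Pi$ consists of the linear maps $\pi:\mathcal C\to\mathbb R^n$ such that $\pi\circ\varphi$ has a symmetric Jacobian matrix for every $\varphi\in\mathcal B$.

For $C\in\mathbb R^{n\times p}$, let $\delta_C$ send each minor of $J$ to the derivative at $t=0$ of the same minor of $J+tC$.

**Lemma 4.** *The map $C\mapsto\delta_C$ is an isomorphism from $\mathbb R^{n\times p}$ onto $\mathcal C$.*

**Proposition 4.** *The four spaces have dimensions $p\binom n{p+1}$, $np$, $p^2$ and $p$. The vector fields $\pi\circ\varphi$ with $\pi\in\Pi$ and $\varphi\in\mathcal B$ span $\{\nabla\psi:\psi\in\mathcal F\}$.*

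*Proof.* Proposition 1(b) and Lemma 4 give the first two dimensions. By Lemma 4, we may write $\varphi(x)=\delta_{C(x)}$, where $C(x)$ has affine columns $C_l(x)$. Membership in $\mathcal B$ means
$$\sum_{l\in[p]}\nabla f_1\wedge\dots\wedge C_l\wedge\dots\wedge\nabla f_p=c\,\nabla f_1\wedge\dots\wedge\nabla f_p,$$
with $C_l$ in position $l$. Taking the wedge product with $\nabla f_l$ gives $C_l\wedge\nabla f_1\wedge\dots\wedge\nabla f_p=0$. By Lemma 1(d), $C=JB$ for a constant $p\times p$ matrix $B$. Conversely, each $JB$ satisfies the equation with $c=\operatorname{tr}B$. Hence $\dim\mathcal B=p^2$.

Write a linear map $\pi$ as $\pi(\delta_C)=\sum_lA_lC_l$ with $n\times n$ matrices $A_l$. The choice $B=e_ke_l^T$ gives $\pi\circ\varphi=A_l\nabla f_k$. Thus $\pi\in\Pi$ exactly when every $A_l$ lies in $\mathcal A(f)$. By Lemma 2(b), this means that every $A_l$ is scalar. The remaining claims follow. ∎

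### 5.4. The Algorithm

**Algorithm 1 (Recovering the span of the objectives).**

1. Compute $\hat V$ as in Section 5.1.
2. With $\hat V$ in place of $V$, solve the linear systems of Section 5.2 if $d\ge3$, or those of Section 5.3 if $d=2$. Represent subspaces by orthonormal bases. Replace each null space, of known dimension $k$, by the span of the $k$ right singular vectors with the smallest singular values.
3. If $d\ge3$, return the last subspace as $\hat{\mathcal F}$. If $d=2$, let $\pi$ and $\varphi$ run through the computed bases, and convert each field $\pi\circ\varphi=Hx+u$ to the polynomial $\frac12x^THx+u^Tx$. Return the span of the $p$ leading singular directions of these polynomials.

**Theorem 4 (Recovery).** *Under the conditions of this section,*
$$\operatorname{dist}(\hat{\mathcal F},\mathcal F)=O_P(N^{-1/2}).$$
*If $\sigma=0$, then almost surely $\hat{\mathcal F}=\mathcal F$ once $\binom{n+pr}{n}$ of the decisions are interior.*

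*For fixed $p$, $d$ and constraint degrees, Algorithm 1 uses $N\cdot\operatorname{poly}(n,q)$ arithmetic operations, one polynomial eigenvalue problem, and a fixed number of eigenvalue or singular value decompositions, all of size $\operatorname{poly}(n,q)$.*

*Proof.* By Propositions 3 and 4, Steps 2 and 3 return $\mathcal F$ when $\hat V=V$.

The matrix in each step depends polynomially on the bases computed earlier. Changing those orthonormal bases only changes coordinates orthogonally, so we may choose them close to the exact ones. At the exact input, a positive gap separates the selected singular values from the others. Each step is therefore locally Lipschitz (Wedin 1972), and so is their composition. Lemma 3 now gives both recovery statements.

Every space used has dimension $n^{O(pd)}$. The matrix $\hat M(s)$ has degree $O(q+pd)$ in $s$. Its coefficients are obtained by multiplying univariate polynomials once for each observation, without expanding $\rho$. This proves the complexity statement. ∎

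**Remark 2.** (i) For $\sigma>0$, the exponent $1/2$ is optimal. By strong convexity, $S(w,f)$ is locally Lipschitz in $f$, uniformly in $w$. Tuples at distance of order $N^{-1/2}$ therefore give sample laws with bounded Kullback–Leibler divergence.

(ii) The constant in $O_P$ depends on the instance. We do not claim that it is polynomial in $n$.

## 6. Conclusions

For almost all strongly convex polynomial problems with fewer objectives than variables, unlabeled interior decisions determine the objectives up to mixing. Two quadratics are the only exception. With the full range of preferences and interior individual minimizers, the objectives themselves are determined. Both conclusions persist under Gaussian noise, and the span can be computed by linear algebra.

Our results assume a known feasible set and a known degree bound. They leave open the borderline case $p=n$ and special families with reducible $\Gamma$, such as those containing a linear objective. We have not tested Algorithm 1 numerically.

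## Appendix. Omitted Proofs

### A.1. Proof of Lemma 1

(a) For $w\in\Omega$, the Hessian of $w^Tf$ at $S(w)$ is invertible. So $\Gamma$ is smooth of dimension $p-1$ at $(S(w),w)$. Being irreducible, it is a generically reduced complete intersection of $n$ divisors of bidegree $(r,1)$. With $H_x$ and $H_w$ the hyperplane classes,
$$H_x^{p-1}\cdot\Gamma=H_x^{p-1}(rH_x+H_w)^n=\nu>0.$$
Hence its image $Z$ is irreducible of dimension $p-1$. The fibers are projective spaces, so the general fiber is a point. Thus $Z^\circ$ is dense, $Z$ is generically reduced, and $\deg Z=\nu$. Since $R/I$ is Cohen–Macaulay, $I$ is prime.

(b) The preimage of $Y$ in the irreducible variety $\Gamma^N$ has dimension less than $N(p-1)$. Its projection to $(\mathbb P^{p-1})^N$ lies in a hypersurface, which meets $\Omega^N$ in a null set.

(c) By (b), any homogenization of $h$ vanishes on $Z$, and so lies in the prime ideal $I$. This ideal is generated by the minors, which have degree $pr$.

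(d) Homogenize $u$ to degree $r$. Off $Z$, there is a unique $b(x)$ with $u=Jb$. By Cramer's rule, its entries are regular functions on $\mathbb P^n\setminus Z$. Since $Z$ has codimension $n-p+1\ge2$, they are constant. ∎

### A.2. Proof of Lemma 2

(a) For each fixed $x\in\mathbb P^n$, the map $f\mapsto J(x)$ from complex tuples to $n\times p$ matrices is onto. At a finite point, linear objectives suffice. At a point at infinity, choose a linear form $\ell$ with $\ell(x)=1$. The gradient of $\ell^{d-1}\ell'$ at $x$ is $\ell'+(d-1)\ell'(x)\ell$, which is an invertible function of the linear form $\ell'$.

Consequently, $\{(f,x,w):J(x)w=0\}$ is a vector bundle over $\mathbb P^n\times\mathbb P^{p-1}$, cut out transversally by $n$ equations. By generic smoothness, $\Gamma$ is smooth of dimension $p-1$ for general $f$. For any vector bundle $\mathcal E$ on the product, the Koszul resolution of $\Gamma$ gives
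$$h^i(\Gamma,\mathcal E)\le\sum_{k=0}^n\binom nk\,h^{i+k}\big(\mathbb P^n\times\mathbb P^{p-1},\,\mathcal E(-kr,-k)\big).\tag{7}$$
For $1\le k\le n$, the bundle $\mathcal O(-kr,-k)$ has no cohomology outside degree $n+p-1>k$. Hence $h^0(\Gamma,\mathcal O)=1$. So $\Gamma$ is connected, and therefore irreducible.

Given $J(x)w=0$, the condition $\operatorname{rank}J(x)\le p-2$ says that an $n\times(p-1)$ matrix drops rank. It has further codimension $n-p+2\ge3$, which gives the claim on the codimension of $\Gamma_2$. For $w=e_l$, the total codimension is $2n-p+2>n$. So for general $f$, no $x\in\mathbb P^n$ satisfies it.

Parts (b) and (c) each assert that a linear system, depending polynomially on $f$, has only its obvious one-dimensional space of solutions. This is a Zariski open condition. It therefore suffices to give one example, which need not be convex.

(b) If $d=2$ and $p\ge3$, let three of the Hessians be the identity, $\operatorname{diag}(1,\dots,n)$ and the all-ones matrix. They force $A$ to be symmetric, then diagonal, then scalar.

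If $d\ge3$, choose an $n\times p$ matrix $(c_{al})$ whose minors of all sizes are nonzero, and set
$$f_1=\tfrac13\sum_ac_{a1}x_a^3+\sum_{a<b}x_ax_b,\qquad f_l=\tfrac13\sum_ac_{al}x_a^3\quad(l\ge2).\tag{8}$$
The cubic part of $f_1$ forces $A$ to be diagonal. Its quadratic part then forces $A$ to be scalar.

(c) Write $\omega=\sum_\alpha\omega_\alpha\,\mathrm dx_\alpha$, where $\alpha$ runs over the $p$-subsets of $[n]$. Every $p$-form with coefficients in $V$ can be written as
$$\eta=\sum_{\alpha,\beta}T_{\beta\alpha}\,\omega_\alpha\,\mathrm dx_\beta$$
with a constant matrix $T$. We show for (8) that $\mathrm d\eta=0$ forces $T$ to be scalar.

Put $x_\alpha=\prod_{a\in\alpha}x_a$. The part of $\omega_\alpha$ of degree $2p$ is $c_\alpha x_\alpha^2$ with $c_\alpha\ne0$. Let $a\in\alpha\setminus\beta$. The monomial $x_\alpha^2/x_a$ determines the pair $(\alpha,a)$, so its coefficient in the $\mathrm dx_{\beta\cup\{a\}}$ component of $\mathrm d\eta$ is $\pm2c_\alpha T_{\beta\alpha}$. Hence $T$ is diagonal. Call its entries $t_\alpha$.

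Next, $\mathrm df_2\wedge\dots\wedge\mathrm df_p=\sum_\gamma c'_\gamma x_\gamma^2\,\mathrm dx_\gamma$, where $|\gamma|=p-1$ and $c'_\gamma\ne0$. For distinct $a,b\notin\gamma$, the coefficient of $x_\gamma^2\,\mathrm dx_a\wedge\mathrm dx_b\wedge\mathrm dx_\gamma$ in $\mathrm d\eta$ is
$$c'_\gamma\big(t_{\gamma\cup\{b\}}-t_{\gamma\cup\{a\}}\big).$$
Any two $p$-subsets are connected by exchanges of one element, so all $t_\alpha$ are equal. ∎

### A.3. Proof of Lemma 3

Let $x=S(w)$, and let $\Delta$ denote the Laplacian. Gaussian integration of polynomials gives
$$M(s):=\mathbb E\hat M(s)=\mathbb E\big[(e^{(\sigma^2-s)\Delta/2}\Psi)(x)\big].$$
Regard $M(s)$ as a quadratic form on $R_{pr}$. It has three properties.

First, $M(\sigma^2)[h]=\mathbb E[\rho(x)^2h(x)^2]$. This form is positive semidefinite, and its kernel is $V$ by (1) and Lemma 1(c).

Second, for $s<\sigma^2$, the value $M(s)[h]$ is the expectation of $(\rho h)^2$ at $x$ plus a nondegenerate Gaussian vector. So $M(s)$ is positive definite.

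Third, for nonzero $h\in V$ we have $\rho(x)h(x)=0$ almost surely. Therefore
$$M'(\sigma^2)[h]=-\mathbb E\|\nabla(\rho h)(x)\|^2<0.$$
The inequality is strict because $\nabla(\rho h)=\rho\nabla h$ at interior decisions, and Lemma 1(c) applies to the partial derivatives of the nonconstant polynomial $h$.

By first-order eigenvalue perturbation and compactness, there is $c>0$ such that
$$\lambda_{\min}M(s)\ge c(\sigma^2-s)\ \text{ on }[0,\sigma^2],\qquad \lambda_{\min}M(s)\le-c(s-\sigma^2)\ \text{ on }[\sigma^2,\sigma^2+c].$$
The coefficients of $\hat M-M$ are averages of centered independent variables with finite variance, so they are $O_P(N^{-1/2})$. Since $\hat M(0)\succeq0$, the number $\hat s$ is the first zero of $\lambda_{\min}\hat M$ whenever a zero exists. The two inequalities give $\hat s-\sigma^2=O_P(N^{-1/2})$. Thus $\hat M(\hat s)-M(\sigma^2)=O_P(N^{-1/2})$, and the spectral gap of $M(\sigma^2)$ gives the first claim.

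If $\sigma=0$, then $\hat s=0$, and $\ker\hat M(0)$ consists of the polynomials that vanish at the interior observations. By Lemma 1(c), each new interior observation almost surely lowers the dimension of this kernel until it equals $V$. ∎

### A.4. Proof of Lemma 4

The Laplace relations span $\mathcal R$, and they also hold for $J+tC$. Differentiating them at $t=0$ shows that $\delta_C\in\mathcal C$.

If $\delta_C=0$, the wedge computation in the proof of Proposition 4 gives $C_l\wedge\nabla f_1\wedge\dots\wedge\nabla f_p=0$ for every $l$. The minors are linearly independent, so the values of $\nabla f_1\wedge\dots\wedge\nabla f_p$ span $\bigwedge^p\mathbb R^n$. Since $p<n$, we get $C_l=0$. It remains to prove that $\dim\mathcal C\le np$, which we do after complexification.

By Proposition 1(b), $\mathcal R$ generates all relations among the minors. So each $\delta\in\mathcal C$ extends to a homomorphism $I\to R/I$ of degree $-1$. This gives a section of $\mathcal N(-1)$, where $\mathcal N$ is the normal bundle of the smooth variety $Z^\circ$ in $\mathbb P^n$. The section determines $\delta$, because $I$ contains no nonzero form of degree $p-1$.

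Identify $Z^\circ$ with $\Gamma\setminus\Gamma_2$, and let $\mathcal T$ be the pullback of the tangent bundle of $\mathbb P^{p-1}$. The normal bundle of $\Gamma$ in the product is $\mathcal O(1,1)^n$. On $\Gamma\setminus\Gamma_2$ we therefore have the exact sequence
$$0\to\mathcal T(-1,0)\to\mathcal O(0,1)^n\to\mathcal N(-1)\to0.$$
Removing a closed subset of codimension at least three from a smooth variety changes neither $H^0$ nor $H^1$ of a vector bundle. By Lemma 2(a),
$$\dim\mathcal C\le n\,h^0(\Gamma,\mathcal O(0,1))+h^1(\Gamma,\mathcal T(-1,0)).$$

Apply (7) with $r=1$. The bundles $\mathcal O_{\mathbb P^n}(-k)$ have no cohomology for $1\le k\le n$. For $\mathcal O(0,1)$, only the term $k=0$ remains, and it equals $p$. For $\mathcal T(-1,0)$, only the term $k=n$ remains, and it equals $h^1(\mathbb P^{p-1},\mathcal T(-n))$. By Bott's formula, this number is zero for $p\ge3$ unless $p=n=3$, which is excluded. Hence $\dim\mathcal C\le np$. ∎
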